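# A Short Convergence Proof for Variance Reduction with Controllable Biased Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider smooth nonconvex minimization with a stochastic gradient oracle whose bias can be lowered at extra cost. Liu and Davanloo Tajbakhsh proposed an adaptively-biased variance-reduced method, AB-VSG, for this setting and stated a bound that gives $\mathcal O(\epsilon^{-3})$ sample complexity. We give a one-page, self-contained analysis with no Lyapunov function, hitting time or auxiliary system of parameter inequalities. It covers both options of the method and the whole original parameter range, and it recovers four of the five terms of the bound with their original constants. The fifth term is incorrect as printed. We prove a corrected version and show by examples that each correction is needed. The same proof shows that the simpler option, run on a geometric grid of bias levels, attains the $\epsilon^{-3}$ rate up to a factor logarithmic in the largest level.

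## 1 Introduction

In many stochastic optimization problems, cheap gradient estimates are biased and accurate ones are expensive. It is then natural to begin with a crude oracle and refine it as the iterates approach stationarity. Consider the problem

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

where $f$ is smooth and is accessed through a stochastic oracle $\nabla f^\eta_\xi(x)$. The user chooses the level $\eta$, and the bias is at most a decreasing function $h_b(\eta)$.

Liu and Davanloo Tajbakhsh [10] analyze several algorithms in this model. Their best sample complexity for (1) comes from the theorem labelled "Fixed stepsize" in [10, Section 3.3]. We regard it as their main theorem, and it is the subject of this note.

### 1.1 Motivating examples

Two applications from [10] indicate the size of the level $\bar\eta$ needed for $h_b(\bar\eta)\le\epsilon$. In composition optimization, $\eta$ is an inner batch size and $\bar\eta=\mathcal O(\epsilon^{-2})$. In discounted Markov decision processes, $\eta$ is a trajectory length and $\bar\eta=\mathcal O(\log(1/\epsilon))$.

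### 1.2 Related works

#### 1.2.1 Variance reduction with unbiased oracles

AB-VSG builds on the STORM estimator of Cutkosky and Orabona [3], whose analysis combines a one-step error recursion with a Lyapunov function. A recent short proof of this type is given in [5]. The $\epsilon^{-3}$ rate is optimal under mean-square smoothness [2].

The idea of bounding the total estimation error first and inserting it into a summed descent inequality is also known. Liu, Nguyen and Tran-Dinh [9] unroll the recursion and then sum it, while Levy, Kavis and Cevher [7] sum it directly. We borrow this idea. The descent inequality we use is standard; see [8, 9]. These analyses do not involve an oracle that changes during the run.

#### 1.2.2 Stochastic algorithms with biased oracles

Oracles with uncontrollable bias are studied in [1, 6], and [4] treats controllable bias by multilevel Monte Carlo.

The closest work is [10], which contains the only analysis of AB-VSG that we know. Its proof uses three lemmas and an auxiliary theorem with seven parameter inequalities. That theorem is proved by telescoping a Lyapunov function once for each option, with the sums split at the random time when the level reaches its cap. The inequalities are then verified for the chosen parameters. Our one-step estimates are essentially those of [3, 10] and are reproved here. The simplification lies in how they are combined.

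### 1.3 Contributions

**(i)** We prove the main theorem of [10], with one term corrected, in three short steps (Theorem 3.1 and Appendix A.1). Descent produces a multiple of the time average of $\mathbb E\|g_k\|^2$, where $g_k$ is the search direction. The bias, the motion of the iterates and the level changes controlled by the algorithm are all charged to this single number. This replaces the auxiliary theorem, its proof and the verification of its conditions.

**(ii)** We show that the theorem cannot be proved exactly as printed (Section 4). Its complexity claims remain valid, with a suitable first batch and test parameter, whenever the search uses $\mathcal O(\epsilon^{-2})$ levels. This includes both applications above.

**(iii)** A free parameter in the proof yields convergence of Option I without any assumption relating different levels (Corollary 3.4). The same estimates handle diminishing stepsizes and the two methods of [10] for (1) that do not use variance reduction.

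## 2 Preliminaries and notations

***Notation.*** Levels are positive integers. The proof in [10] also needs integer increments, since it chains Assumption 2.3 over unit steps. We write

$$\nabla f^\eta(x)\triangleq\mathbb E_\xi[\nabla f^\eta_\xi(x)],\qquad n^\eta_\xi(x)\triangleq\nabla f^\eta_\xi(x)-\nabla f^\eta(x).$$

A subscript $\mathcal B$ in place of $\xi$ denotes the mean over a batch. The batches $\mathcal B_k$ consist of $B_k$ fresh i.i.d. samples, and $\mathcal F_k$ is generated by $\mathcal B_1,\dots,\mathcal B_k$. As in [10], the sample, $\eta$- and $\eta B$-complexities are $\sum B_k$, $\sum\eta_k$ and $\sum\eta_kB_k$.

### 2.1 Assumptions

The following assumptions are taken from [10] and hold for all $x,y,\eta$.

**Assumption 2.1.** $f^*\triangleq\inf f>-\infty$, and $\nabla f$ is $L$-Lipschitz.

**Assumption 2.2.** $\|\nabla f^\eta(x)-\nabla f(x)\|\le h_b(\eta)$ with $h_b$ decreasing, and $\mathbb E_\xi\|n^\eta_\xi(x)\|^2\le h_v^2(\eta)\le\sigma^2$.

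**Assumption 2.3.** $\mathbb E_\xi\|n^{\eta+1}_\xi(x)-n^\eta_\xi(x)\|^2\le q(\eta)$ with $q$ non-increasing.

**Assumption 2.4.** $\mathbb E_\xi\|\nabla f^\eta_\xi(x)-\nabla f^\eta_\xi(y)\|^2\le L^2\|x-y\|^2$.

## 3 Smooth regime with biased stochastic oracle

### 3.1 Adaptively-biased variance-reduced method

Fix a cap $\bar\eta$ and a set $\mathcal H\subseteq\{1,\dots,\bar\eta\}$ of $m$ levels that contains $\bar\eta$. The method of [10] is the case $\mathcal H=\{1,\dots,\bar\eta\}$. Given $\gamma,\tau_k\ge0$, a level $\eta$ *passes test $k$ with a vector $g$* if $\eta=\bar\eta$, or if

- **(Option I)** $h_b^2(\eta)\le\gamma\|g\|^2$;
- **(Option II)** $h_b^2(\eta)\le\gamma\|g\|^2$ and $q(\eta)\le\tau_k\|g\|^2$.

**Algorithm 1 (AB-VSG [10]).** Draw $\mathcal B_1$. Let $\eta_1$ be the least $\eta\in\mathcal H$ that passes test 1 with $\nabla f^\eta_{\mathcal B_1}(x_1)$, and set $g_1=\nabla f^{\eta_1}_{\mathcal B_1}(x_1)$. For $k=1,\dots,K$:

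1. Set $x_{k+1}=x_k-\alpha_kg_k$.
2. Let $\eta_{k+1}$ be the least $\eta\ge\eta_k$ in $\mathcal H$ that passes test $k+1$ with $g_k$.
3. Draw $\mathcal B_{k+1}$ and set

$$g_{k+1}=\nabla f^{\eta_{k+1}}_{\mathcal B_{k+1}}(x_{k+1})+(1-\beta_{k+1})\big(g_k-\nabla f^{\eta_k}_{\mathcal B_{k+1}}(x_k)\big). \tag{2}$$

For a number $\lambda\ge0$, used only in the analysis, count the long jumps of the level by

$$N\triangleq\#\{k\le K:(\eta_{k+1}-\eta_k)^2>\lambda\}.$$

Always $N\le m-1$, and $N=0$ if $\lambda=\bar\eta^2$.

**Theorem 3.1 (Fixed stepsize).** *Let $B_k=B$ for $k\ge2$, and let $\alpha_k\equiv\alpha=cB^{2/3}K^{-1/3}$ with $0<c\le\frac{K^{1/3}}{2LB^{1/6}}\min\{B^{-1/2},\frac14\}$. Let $\beta_k\equiv\beta=64L^2\alpha^2/B$, $\gamma\le\frac1{16}$, and $\tau_k\equiv\tau$ with $\lambda\tau\le L^2\alpha^2/2$. Then*

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x_k)\|^2\le\frac{2(f(x_1)-f^*)}{c(BK)^{2/3}}+\frac{\kappa\sigma^2}{c^2B^{4/3}K^{1/3}}+2h_b^2(\bar\eta)+\frac{256L^2c^2\sigma^2}{(BK)^{2/3}}+\Delta, \tag{3}$$

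*where*

$$\kappa=\frac{mB}{32L^2B_1}+\frac{\mathbb E[N]}{4L^2},\qquad 
\Delta=\begin{cases}\dfrac{\lambda\sum_{k=1}^K\mathbb E[q(\eta_k)]}{16L^2c^2B^{4/3}K^{1/3}}&\text{under Option I},\\[2mm] 0&\text{under Option II}.\end{cases}$$

**Remark 3.2.** With $\lambda=\bar\eta$, the hypotheses and the bound are those of [10], except that [10] has $2/B_1$ in place of $\kappa$. (We also write the expectation that is implicit in its $\Delta$.) The printed bound therefore follows whenever $\kappa\le2/B_1$. In general it is false, because of three steps in its proof:

- The Lyapunov weight $B/(64L^2)$ is dropped from the initial error.
- A factor $\bar\eta^2$ in the error recursion is later used as $\bar\eta$.
- The initial error is bounded by $\sigma^2/B_1$, although $\eta_1$ depends on $\mathcal B_1$.

Examples 1–3 address these steps in order.

In the next two corollaries, $\bar\eta$ satisfies $h_b(\bar\eta)\le\epsilon$. Both follow by substitution into (3).

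**Corollary 3.3.** *Use Option II with $\lambda=\bar\eta^2$, $B=1$, $c=1/(8L)$ and $B_1=\lceil mK^{1/3}\rceil$. Then*

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x_k)\|^2\le\frac{16L(f(x_1)-f^*)+6\sigma^2}{K^{2/3}}+2\epsilon^2.$$

*Thus $K=\lceil\epsilon^{-3}\rceil$ gives the bound $\mathcal O(\epsilon^2)$ with $\mathcal O(m\epsilon^{-1}+\epsilon^{-3})$ samples. If $m=\mathcal O(\epsilon^{-2})$, the sample complexity is $\mathcal O(\epsilon^{-3})$, and the $\eta$- and $\eta B$-complexities are $\mathcal O(\bar\eta\epsilon^{-3})$.*

These are the rates stated in [10]. For any $h_b$, the condition on $m$ can be met by thinning $\mathcal H$.

**Corollary 3.4.** *Let $\alpha=1/(8L)$, $B=\lceil1/\epsilon\rceil$ and $B_1=mB$. Then*

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x_k)\|^2\le\frac{16L(f(x_1)-f^*)+(2+16\,\mathbb E[N])\sigma^2}{K}+(2+4\sigma^2)\epsilon^2+\Delta.$$

*The right-hand side is $\mathcal O(\epsilon^2)$ in both of the following cases.*

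| Option | $\lambda$ | $K$ | $\sum B_k$ | $\sum\eta_k$ | $\sum\eta_kB_k$ |
|---|---|---|---|---|---|
| II | $\bar\eta^2$ | $\lceil\epsilon^{-2}\rceil$ | $\mathcal O(m\epsilon^{-1}+\epsilon^{-3})$ | $\mathcal O(\bar\eta\epsilon^{-2})$ | $\mathcal O(\bar\eta(m\epsilon^{-1}+\epsilon^{-3}))$ |
| I | $0$ | $\lceil m\epsilon^{-2}\rceil$ | $\mathcal O(m\epsilon^{-3})$ | $\mathcal O(m\bar\eta\epsilon^{-2})$ | $\mathcal O(m\bar\eta\epsilon^{-3})$ |

**Remark 3.5.** The second row does not use Assumption 2.3. If $\mathcal H$ consists of $\bar\eta$ and the smaller powers of two, then $m\le2+\log_2\bar\eta$. Option I, which is the version run in the experiments of [10], then loses only this factor. Geometric grids appear in [10] for a different purpose, namely to limit the number of search trials.

**Theorem 3.6 (Diminishing stepsize).** *Let $B_k=1$ for $k\ge2$, $\alpha_k=c/(w+k)^{1/3}$ with $c>0$, and $\beta_k=s\alpha_k^2$, where $s\ge\frac1{6c^3L}+64L^2$ and $w\ge\max\{1,8c^3L^3,(\frac{sc}{2L})^3\}$. Let $\gamma\le\frac1{16}$ and $\lambda\tau_k\le L^2\alpha_k^2/2$. Draw $R\in\{1,\dots,K\}$ independently with $P(R=k)\propto\alpha_k$. Then*

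$$\mathbb E\|\nabla f(x_R)\|^2\le\Big(2(f(x_1)-f^*)+\kappa'\sigma^2+\frac{s^2c^3\sigma^2}{16L^2}\log(K+2)\Big)\Big(\frac{w^{1/3}}{cK}+\frac1{cK^{2/3}}\Big)+2h_b^2(\bar\eta)+\Delta',$$

*where $\kappa'=\frac{m}{32L^2\alpha_1B_1}+\frac{\mathbb E[N]}{4L^2\alpha_K}$. Here $\Delta'=\frac{\lambda\sum_k\mathbb E[q(\eta_k)]}{16L^2c^2}\big(\frac{w^{2/3}}K+\frac1{K^{1/3}}\big)$ under Option I, and $\Delta'=0$ under Option II.*

The version in [10] has $B_1=1$ and $\lambda=\bar\eta$. It has $2w^{1/3}/c$ in place of $\kappa'$, through the same three steps as in Remark 3.2. It also prints $s^3$ where its calculation gives $s^2$.

### 3.2 Methods without variance reduction

The descent inequality behind Theorem 3.1 also covers the update $x_{k+1}=x_k-\alpha_kg_k$ with $g_k=\nabla f^{\eta_k}_{\mathcal B_k}(x_k)$.

**Proposition 3.7.** *Let $S\triangleq\sum_{k=1}^K\alpha_k\mathbb E\|\nabla f(x_k)\|^2$.*

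*(a) (B-SGD.) If the levels are deterministic and $\alpha_k\le1/L$, then*

$$S\le2(f(x_1)-f^*)+\sum_k\alpha_kh_b^2(\eta_k)+L\sum_k\frac{\alpha_k^2h_v^2(\eta_k)}{B_k}.$$

*(b) (AB-SG.) Let $\alpha_k\le1/(2L)$, and let $\eta_k$ be the least $\eta\in\mathcal H$ with $\eta=\bar\eta$ or $h_b^2(\eta)\le\frac12\|\nabla f^\eta_{\mathcal B_k}(x_k)\|^2$. Then*

$$S\le4(f(x_1)-f^*)+4h_b^2(\bar\eta)\,\mathbb E\Big[\sum_{k:\,\eta_k=\bar\eta}\alpha_k\Big]+37m\sigma^2\sum_k\frac{\alpha_k}{B_k}.$$

Part (a) is [10, Theorem 3.1]. Part (b) replaces [10, Theorem 3.7], which has smaller constants and no factor $m$, and which fails in Example 3.

## 4 Counterexamples

Throughout this section, $f(x)=x^2/2$ on $\mathbb R$ and $\nabla f^\eta_\xi(x)=x+n^\eta_\xi$, where the noise is centered and does not depend on $x$. Thus $L=1$, and every positive decreasing $h_b$ is a valid bias bound. Take

$$\mathcal H=\{1,\dots,\bar\eta\},\qquad\alpha=\tfrac18,\qquad\beta=\tfrac1B,\qquad\gamma=\tfrac1{16},\qquad\tau=\tfrac1{128\bar\eta}.$$

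These parameters are allowed in [10], and the bound printed there reads

$$\frac1K\sum_{k=1}^K\mathbb E[x_k^2]\le\frac{8x_1^2}K+\frac{128\sigma^2}{B_1K}+2h_b^2(\bar\eta)+\frac{4\sigma^2}{B^2}+\Delta, \tag{4}$$

with $\Delta=\frac{4\bar\eta}K\sum_kq(\eta_k)$ under Option I and $\Delta=0$ under Option II. Write $e_k=g_k-x_k$, so that $x_{k+1}=\frac78x_k-\frac18e_k$.

**Example 1 (The factor $B$).** Let $n^\eta_\xi=\xi$ be a random sign, so that $\sigma=1$ and $q=0$. Take $\bar\eta=B_1=1$, $x_1=0$, $h_b(1)=1/B$ and $K=B^2$ with $B\ge2$.

By (2), $\mathbb E[e_1e_k]=(1-1/B)^{k-1}$, which is at least $1/3$ for $k\le B$. Induction gives $-\mathbb E[e_1x_{k+1}]\ge1/24$ for $1\le k\le B$. Since $|e_1|=1$, the left side of (4) is at least $1/(576B)$. The right side is $134/B^2$, so (4) fails for large $B$.

**Example 2 (A long jump).** Let $n^\eta_\xi=(\min\{\eta,\bar\eta\}-1)\xi$ with $\xi$ a random sign. Then $\sigma=\bar\eta-1$, and we take $q=1$ below $\bar\eta$ and $q=0$ from $\bar\eta$ on. Let $x_1^2=128\bar\eta$, $K=4$, $B=10^4$ and $B_1=B^2$. Choose $h_b$ with

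$$h_b^2(1)=8\bar\eta,\qquad h_b^2(\bar\eta-1)>7\bar\eta,\qquad h_b(\bar\eta)=1.$$

Under either option, $\eta_1=\eta_2=1$ and $e_1=e_2=0$. Since $\gamma g_2^2=\frac{49}8\bar\eta<7\bar\eta$, the level then jumps to $\eta_3=\bar\eta$. Hence $e_3$ is centered with variance $\sigma^2/B$, and $\mathbb E[x_4^2]\ge\sigma^2/(64B)$.

The left side of (4) is thus at least $\sigma^2/(256B)$. The right side is at most $36\sigma^2/B^2+258\bar\eta+2$. As $36/B<1/256$, (4) fails for large $\bar\eta$, even though the initial error is zero.

**Example 3 (Searching on the sampled batch).** Let $\xi$ be uniform on $\{\pm1,\dots,\pm M\}$, and let $n^\eta_\xi=\sqrt M\operatorname{sign}(\xi)\mathbf 1\{|\xi|=\eta\}$. Take $\sigma=1$, $q=2$, $h_b(\eta)=1/\eta$, $x_1=0$ and $K=2$.

With probability $B_1\frac{\bar\eta}M(1-\frac{\bar\eta}M)^{B_1-1}$, exactly one sample of $\mathcal B_1$ has $|\xi|\le\bar\eta$. For large $M$, the first search then stops at that level, and $g_1^2=M/B_1^2$. Hence $\mathbb E[g_1^2]\ge\bar\eta/(2B_1)$ for large $M$.

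The left side of (4) is therefore at least $\bar\eta/(256B_1)$. Under Option II, the right side stays bounded as $\bar\eta\to\infty$. The same lower bound holds for AB-SG, for which [10, Theorem 3.7] gives an upper bound of at most $2$.

## 5 Concluding remarks

After averaging over time, the analysis of AB-VSG reduces to comparing multiples of one quantity, the mean squared search direction. This gives a short proof of the corrected main theorem of [10]. It also isolates two costs of adaptivity: selecting a level on the batch that is then used, and making long jumps between levels. A geometric grid keeps both costs logarithmic in $\bar\eta$. The proximal methods of [10] are not considered here.

## A Proofs of the smooth regime

Set $e_k\triangleq g_k-\nabla f^{\eta_k}(x_k)$ and $g_0\triangleq g_1$. In Algorithm 1, $\eta_k$ then passes test $k$ with $g_{k-1}$ for every $k\ge1$. All expectations below are finite by induction on $k$, because $\mathcal H$ is finite and $\mathbb E_\xi\|\nabla f^\eta_\xi(x)\|^2$ grows at most quadratically in $x$.

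### A.1 Proof of Theorem 3.1

The condition on $c$ says that $L\alpha\le\frac12$ and $\beta\le1$. Write $\langle a_k\rangle\triangleq\frac1K\sum_{k=1}^K\mathbb E[a_k]$, and let

$$G\triangleq\langle\|g_k\|^2\rangle,\qquad V\triangleq\langle\|e_k\|^2\rangle.$$

Since $g_0=g_1$, we have $\langle\|g_{k-1}\|^2\rangle\le2G$.

**Step 1: Descent.** Smoothness and the identity $2a^\top b=\|a\|^2+\|b\|^2-\|a-b\|^2$ give

$$\|\nabla f(x_k)\|^2+(1-L\alpha)\|g_k\|^2\le\frac2\alpha\big(f(x_k)-f(x_{k+1})\big)+\|g_k-\nabla f(x_k)\|^2. \tag{5}$$

The test gives $h_b^2(\eta_k)\le h_b^2(\bar\eta)+\frac1{16}\|g_{k-1}\|^2$, so

$$\|g_k-\nabla f(x_k)\|^2\le2h_b^2(\bar\eta)+\tfrac18\|g_{k-1}\|^2+2\|e_k\|^2. \tag{6}$$

Averaging (5) and (6) yields

$$\langle\|\nabla f(x_k)\|^2\rangle+\frac G4\le\frac{2(f(x_1)-f^*)}{\alpha K}+2h_b^2(\bar\eta)+2V. \tag{7}$$

**Step 2: Estimation error.** By (2), $e_{k+1}-(1-\beta)e_k$ is the mean over $\xi\in\mathcal B_{k+1}$ of

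$$\beta\big[n_\xi^{\eta_{k+1}}(x_{k+1})\big]+(1-\beta)\big[n_\xi^{\eta_{k+1}}(x_{k+1})-n_\xi^{\eta_{k+1}}(x_k)\big]+(1-\beta)\big[n_\xi^{\eta_{k+1}}(x_k)-n_\xi^{\eta_k}(x_k)\big].$$

Both points and both levels are $\mathcal F_k$-measurable, so these $B$ vectors are conditionally i.i.d. and centered. By Assumptions 2.2 and 2.4, the first two brackets have conditional second moments at most $\sigma^2$ and $L^2\alpha^2\|g_k\|^2$. Let $\rho_k$ denote that of the third. From $\|a+b+b'\|^2\le2\|a\|^2+4\|b\|^2+4\|b'\|^2$ we get

$$\mathbb E\|e_{k+1}\|^2\le(1-\beta)^2\,\mathbb E\Big[\|e_k\|^2+\frac{4(L^2\alpha^2\|g_k\|^2+\rho_k)}B\Big]+\frac{2\beta^2\sigma^2}B. \tag{8}$$

Whichever level is selected first, $\|e_1\|^2\le\sum_{\eta\in\mathcal H}\|n^\eta_{\mathcal B_1}(x_1)\|^2$. Hence $\mathbb E\|e_1\|^2\le m\sigma^2/B_1$, and the left side of (8) averages to at least $V-m\sigma^2/(B_1K)$. Therefore

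$$\beta(2-\beta)V\le\frac{m\sigma^2}{B_1K}+\frac{2\beta^2\sigma^2}B+\frac{4(1-\beta)^2}B\big(L^2\alpha^2G+\langle\rho_k\rangle\big).$$

Since $2-\beta\ge\max\{1,2(1-\beta)^2\}$ and $\beta B=64L^2\alpha^2$,

$$2V\le\frac{mB\sigma^2}{32L^2B_1\alpha^2K}+\frac{256L^2\alpha^2\sigma^2}{B^2}+\frac G{16}+\frac{\langle\rho_k\rangle}{16L^2\alpha^2}. \tag{9}$$

**Step 3: Level changes.** By the triangle inequality in mean square, Assumption 2.3 gives $\rho_k\le(\eta_{k+1}-\eta_k)^2q(\eta_k)$, and Assumption 2.2 gives $\rho_k\le4\sigma^2$. The level cannot move once it equals $\bar\eta$. Hence

$$\rho_k\le\lambda q(\eta_k)\mathbf 1\{\eta_k<\bar\eta\}+4\sigma^2\mathbf 1\{(\eta_{k+1}-\eta_k)^2>\lambda\}. \tag{10}$$

The second term of (10) contributes $\sigma^2\mathbb E[N]/(4L^2\alpha^2K)$ to (9). Under Option I, the first term contributes at most $\Delta$. Under Option II, the test bounds the first term by $\frac12L^2\alpha^2\|g_{k-1}\|^2$, so it contributes at most $G/16$.

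Now insert (9) into (7). The multiples of $G$ on the right total at most $G/8$ and are absorbed by $G/4$ on the left. Substituting $\alpha=cB^{2/3}K^{-1/3}$ gives (3). ∎

### A.2 Proof of Theorem 3.6

The hypotheses give $s\alpha_k\le2L$, and hence $L\alpha_k\le\frac1{32}$ and $\beta_k\le\frac1{16}$. The one-step bounds (5), (6), (8) and (10) thus hold with $\alpha=\alpha_k$, $\beta=\beta_{k+1}$ and $B=1$. Redefine

$$G\triangleq\sum_{k=1}^K\alpha_k\mathbb E\|g_k\|^2,\qquad V\triangleq\sum_{k=1}^K\alpha_k\mathbb E\|e_k\|^2.$$

Since $\alpha_k$ decreases, $\sum_k\alpha_k\mathbb E\|g_{k-1}\|^2\le2G$. As in Step 1,

$$\sum_k\alpha_k\mathbb E\|\nabla f(x_k)\|^2+\frac G4\le2(f(x_1)-f^*)+2h_b^2(\bar\eta)\sum_k\alpha_k+2V. \tag{11}$$

Let $u_k\triangleq1/(64L^2\alpha_k)$, so that $u_k\ge2\alpha_k$. We have

$$\beta_k-64L^2\alpha_k^2\ge\frac{\alpha_k^2}{6c^3L}\ge\frac{\alpha_k^3}{3c^3}=\frac1{3(w+k)}.$$

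Using $1+t\le e^t$, and then $e^{-2t}\le1-t$ on $[0,\frac12]$, we obtain for $k\ge2$

$$(1-\beta_k)^2(u_k+2\alpha_k)\le u_ke^{-2(\beta_k-64L^2\alpha_k^2)}\le u_k\Big(1-\frac1{w+k}\Big)^{1/3}=u_{k-1}.$$

Multiply (8) by $u_{k+1}+2\alpha_{k+1}\le2u_{k+1}$ and sum over $k<K$. The terms $u_k\mathbb E\|e_k\|^2$ telescope, leaving

$$2V\le\frac{m\sigma^2}{32L^2\alpha_1B_1}+\frac{s^2c^3\sigma^2}{16L^2}\sum_{k=2}^K\frac1{w+k}+\frac G{16}+\sum_{k=1}^K\frac{\mathbb E[\rho_k]}{16L^2\alpha_k}.$$

The first sum is at most $\log(K+2)$. In the last sum, the second term of (10) contributes at most $\sigma^2\mathbb E[N]/(4L^2\alpha_K)$. The first term of (10) contributes at most $\lambda\sum_k\mathbb E[q(\eta_k)]/(16L^2\alpha_K)$ under Option I, and at most $G/16$ under Option II.

Insert these bounds into (11), absorb the multiples of $G$, and divide by $\sum_k\alpha_k\ge K\alpha_K$. The claim follows from $(w+K)^p\le w^p+K^p$ for $p=\frac13,\frac23$. ∎

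### A.3 Proof of Proposition 3.7

(a) Here $e_k$ is centered given $\mathcal F_{k-1}$. Thus $\mathbb E\|g_k\|^2\ge\mathbb E\|e_k\|^2$, and

$$\mathbb E\|g_k-\nabla f(x_k)\|^2-(1-L\alpha_k)\mathbb E\|g_k\|^2\le h_b^2(\eta_k)+L\alpha_k\mathbb E\|e_k\|^2.$$

Multiply (5) by $\alpha_k$, take expectations, use $\mathbb E\|e_k\|^2\le h_v^2(\eta_k)/B_k$, and sum.

(b) Write $a=\|\nabla f(x_k)\|$, $b=\|\nabla f^{\eta_k}(x_k)-\nabla f(x_k)\|$ and $r=\|e_k\|$. If $\eta_k<\bar\eta$, then $\sqrt2\,b\le\|g_k\|\le a+b+r$. This gives $b\le\frac52(a+r)$, and so

$$\|g_k-\nabla f(x_k)\|^2\le(b+r)^2\le\tfrac12\|g_k\|^2+5ar+6r^2\le\tfrac12\|g_k\|^2+\tfrac12a^2+\tfrac{37}2r^2.$$

If $\eta_k=\bar\eta$, the left side is at most $2h_b^2(\bar\eta)+2r^2$. In both cases, (5) yields

$$\alpha_ka^2\le4\big(f(x_k)-f(x_{k+1})\big)+4\alpha_kh_b^2(\bar\eta)\mathbf 1\{\eta_k=\bar\eta\}+37\alpha_kr^2.$$

As for $e_1$ in Step 2, $\mathbb E[r^2]\le m\sigma^2/B_k$. Taking expectations and summing completes the proof. ∎
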